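# Matching While Learning Both Sides: Exact Regret with Feature-Vector Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a platform that repeatedly matches workers to jobs and initially knows the type of neither. Types are vectors in $\mathbb R^d$, a match pays their inner product plus Gaussian noise of variance $\sigma^2$, and every participant stays for $N$ periods. Vector types and two-sided uncertainty are the first two problems left open by Johari, Kamble and Kanoria, and we treat them together.

In a large market where each pair is matched $o(N/\log N)$ times, we prove that the optimal lifetime regret per worker is $(C+o(1))\sqrt N$. Here $C$ is the value of an explicit optimization problem over couplings of the two type distributions. If these distributions coincide, then $C=\sqrt2\,\sigma(d-1)$ whatever their shape, compared with $\sigma(d-1)$ when job types are known. The limit on rematching cannot be dropped: lasting relationships can strictly reduce the constant, though never by more than a factor of two.

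**Keywords:** matching, learning, two-sided uncertainty, optimal transport, regret.

## 1. Introduction

A freelancing platform knows little about a newly registered freelancer, and little more about a newly registered client. The same holds for tutors and students, or for the two sides of a dating service. The outcome of a match depends on two unknown participants, each with many attributes. The platform must decide how much payoff to give up to learn these attributes, when every partner used in an experiment is withheld from someone else.

Johari, Kamble and Kanoria (2021) determined this cost when one side is known and there are finitely many types. They asked what happens when types are feature vectors with inner-product payoffs, and when both sides are uncertain. We answer both questions in a single model.

Their analysis uses shadow prices to split the market into one bandit problem per worker. With two-sided uncertainty this reduction fails. A worker's "arms" are themselves being learned, and every outcome changes the meaning of earlier outcomes throughout the market. Nevertheless, our main result (Theorem 1) identifies the optimal regret to leading order. The solution has three features.

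*First*, exploration is a transport plan. For order $\sqrt N$ periods, the platform matches the two populations according to a deliberately suboptimal coupling. The best coupling minimizes the product of its payoff loss and the estimation error it leaves behind.

*Second*, one mismatch teaches the platform about both participants. In a symmetric market, learning both sides therefore costs exactly $\sqrt2$ times as much as learning one.

*Third*, there is a real difference between spot markets and markets with lasting relationships. Our lower bound covers all adaptive, centralized policies that match each pair $o(N/\log N)$ times. A platform that keeps pairs together for a constant fraction of their lives can do strictly better (Theorem 2). This effect is absent when one side is known.

Section 2 reviews related work and Section 3 gives the model. Section 4 defines our policy. Section 5 states the results and sketches the argument, and Section 6 concludes. Complete proofs are in the appendices.

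## 2. Related literature

**Matching while learning.** Building on Agrawal et al. (1989), Johari et al. (2021) obtain the exact coefficient of $\log N$ in lifetime regret, with finitely many worker types and known jobs. We borrow their large-market viewpoint, their use of shadow prices, and the idea of guessing before exploring efficiently. Hsu et al. (2022) and Kalvit and Zeevi (2022) allow unknown payoffs but keep the hidden types on one side. Anderson and Smith (2010) study two-sided learning with two types and show that assortative matching can be inefficient.

**Matching with features.** Sentenac et al. (2021) treat rank-one rewards. Guo et al. (2026) treat inner-product rewards with one side known; their upper and lower bounds agree in the horizon, but not in dimension or market size. Tang et al. (2026) give regret upper bounds for low-rank rewards. Like us, they refine an initial estimate by regression. We know of no earlier exact regret constant for matching with latent vectors.

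**Linear bandits.** For one learner with a curved action set, Rusmevichientong and Tsitsiklis (2010) establish order $d\sqrt N$ regret. Zhang et al. (2025) sharpen this on ellipsoids, up to a universal factor. The Hessian-weighted design criterion used below also appears in task-optimal exploration (Wagenmaker et al. 2021).

**Techniques.** We use the Bayesian Cramér–Rao method (Gill and Levit 1995) and decorrelation by revealing random variables (Montanari 2008). The correction needed in our lower bound is analogous to the Onsager term in nonadaptive low-rank estimation (see Lelarge and Miolane 2019). We compute it with the Chebyshev recursion for non-backtracking walks (Sodin 2007). Semicircle laws under martingale conditions are known (Götze et al. 2012). We prove the entrywise version we need, for adaptively chosen entries.

## 3. The model and the optimization problem

### 3.1. Preliminaries

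**Workers and jobs.** In each period $1,\dots,t_{\max}$, a cohort of $M$ workers and $M$ jobs arrives and stays for $N$ periods. A "job" is a client with one task per period. We call workers and jobs *agents* and put $n=Mt_{\max}$. The case $t_{\max}=1$ is a closed market, and $t_{\max}\to\infty$ is a steady state.

**Types and payoffs.** Fix $d\ge2$. Worker types $x_w\sim\rho$ and job types $y_j\sim\mu$ are independent vectors in $\mathbb R^d$. A match $e=(w,j)$ yields the observed payoff
$$Y_e=x_w\cdot y_j+\sigma Z_e,$$
where $Z_e$ is a fresh standard Gaussian. The platform knows $\rho,\mu,\sigma,N$, but no individual type.

**Policies.** In each period, a policy chooses a perfect matching of the workers and jobs present, using all past observations and its own randomness. It has *cap* $r$ if it matches no pair more than $r$ times.

### 3.2. The benchmark: Full information

Let $V^*$ be the maximum of $\mathbb E_\gamma[x\cdot y]$ over couplings $\gamma$ of $\rho$ and $\mu$. This is the best payoff per match in a large market with known types. By Brenier (1991), the optimal coupling is $y=T(x)$, where $T=\nabla u$ and $u$ is convex. Let $v$ be the convex conjugate of $u$. These two functions are the shadow prices, and $V^*=\mathbb E_\rho u+\mathbb E_\mu v$.

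**Assumption 1.** The laws $\rho,\mu$ have positive $C^2$ densities and finite sixth moments. The potential $u$ is $C^2$, and $\kappa^{-1}I\preceq\nabla^2u\preceq\kappa I$ for some $\kappa$.

The condition on $u$ is automatic if $\rho=\mu$. It also holds if both negative log-densities are smooth, with Hessians between two positive multiples of $I$ (Caffarelli 2000). In particular, it holds for all nondegenerate Gaussians.

The price-adjusted loss of a match is $\Delta(x,y)=u(x)+v(y)-x\cdot y$. It satisfies
$$\tfrac1{2\kappa}|y-Tx|^2\le\Delta(x,y)\le\tfrac\kappa2|y-Tx|^2, \tag{1}$$
and the same bounds hold with $|x-T^{-1}y|$.

### 3.3. Regret

Every agent has $N$ matches, so the lifetime regret per worker is
$$R=NV^*-\frac1n\mathbb E\sum_eY_e=\frac1n\mathbb E\sum_{e=(w,j)}\Delta(x_w,y_j). \tag{2}$$
Regret per period, as used by Johari et al., is $R/N$.

## 4. Coupled Explore-then-Exploit for Matching (CEEM)

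For a coupling $\gamma$, define its loss and its information matrices by
$$D(\gamma)=\mathbb E_\gamma\Delta,\qquad S_W(x)=\mathbb E_\gamma[yy^\top\mid x],\qquad S_J(y)=\mathbb E_\gamma[xx^\top\mid y].$$
Weight the resulting estimation errors by the curvature of the prices:
$$\Phi_W=\mathbb E_\rho\operatorname{tr}(\nabla^2u\,S_W^{-1}),\qquad \Phi_J=\mathbb E_\mu\operatorname{tr}(\nabla^2v\,S_J^{-1}),\qquad\Phi=\Phi_W+\Phi_J.$$
Our constant is
$$\boxed{\,C=\sigma\inf_{\gamma:\ \Phi(\gamma)<\infty}\sqrt{2D(\gamma)\,\Phi(\gamma)}\,}. \tag{3}$$
Define $C_W$ and $C_J$ likewise, with $\Phi_W$ or $\Phi_J$ in place of $\Phi$.

The inputs of CEEM are a coupling $\gamma$, numbers $\tau,\epsilon>0$, and finite partitions of the two type spaces. Let $x^k,y^l$ be the cell means and $\gamma_{kl}$ the masses of the product cells. Choose bases $(x^{k_i})_{i\le d}$ and $(y^{l_i})_{i\le d}$ among the cell means, and put $L=\lceil\tau\sqrt N\rceil$. Each cohort is handled separately.

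1. **Guess.** Use $\lceil N^{1/4}\rceil$ independent uniform matchings. Draw one sample $(\bar x,\bar y)$ from the posterior of the cohort's types. Sort agents into classes $I_k,J_l$ by the cells containing their samples. Choose nonnegative integers $n_{kl}$ with margins $|I_k|,|J_l|$, as close as possible to $M\gamma_{kl}$.

2. **Calibrate.** Use one uniform matching among those with $n_{kl}$ pairs in each $I_k\times J_l$. Let $\bar Y_{kl}$ be the average payoff of these pairs. Estimate the class means by solving $\hat p_k\cdot y^{l_i}=\bar Y_{kl_i}$ and then $\hat p_{k_i}\cdot\hat q_l=\bar Y_{k_il}$, for $i\le d$.

3. **Explore.** Use $L$ more such matchings, drawn independently. If $w\in I_k$ meets classes $l_t$ and earns $Y_t$, set
$$\tilde x_w=x^k+\frac1L\sum_{t=1}^L\hat S_k^{-1}\hat q_{l_t}(Y_t-x^k\cdot\hat q_{l_t}),\qquad \hat S_k=\sum_l\frac{n_{kl}}{|I_k|}\hat q_l\hat q_l^\top .$$
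Define $\tilde y_j$ symmetrically.

4. **Exploit.** Find an assignment $\pi$ maximizing $\sum_w\tilde x_w\cdot\tilde y_{\pi(w)}$. Take a uniformly shifted grid of side $\sqrt{\epsilon/L}$, and group the pairs $(w,\pi(w))$ into *blocks* by the cube containing $\tilde x_w$. Merge blocks with fewer than $N$ pairs into the largest block. Within each block, order the workers and the jobs independently at random, and rotate partners cyclically until departure.

If a step is undefined, or steps 1–3 would use a pair a third time, CEEM uses only new pairs from then on. Hall's theorem permits this when $M\ge2N$. Thus CEEM has cap 3.

### 4.1. Key features via an example

Suppose $\rho=\mu$, so that $T$ is the identity. Informally, explore by displacing each partner by about $\ell$ in each of the $d-1$ directions orthogonal to $x$. The direction of $x$ itself is learned for free. Then $D\approx(d-1)\ell^2/2$ and $\Phi_W\approx\Phi_J\approx(d-1)/\ell^2$. Exploration and exploitation together cost about
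$$(d-1)\left[\frac{L\ell^2}2+\frac{\sigma^2N}{2L\ell^2}+\frac{\sigma^2N}{2L\ell^2}\right].$$
The experiment is paid for once, while there is an error term for each side. The minimum is $\sqrt2\,\sigma(d-1)\sqrt N$.

## 5. Main result

Assumption 1 is in force throughout. Limits are as $N\to\infty$, and $M,t_{\max}$ may depend on $N$.

**Theorem 1.**

1. *(Lower bound)* Every sequence of policies with caps $r_N=o(N/\log N)$ satisfies $\liminf R/\sqrt N\ge C$.
2. *(Upper bound)* There are thresholds $M_0(N)$ and a sequence of inputs for which CEEM satisfies $\limsup R/\sqrt N\le C$ whenever $M\ge M_0(N)$.

If job types are observed, both statements hold with $C_W$ in place of $C$, and the lower bound needs no cap.

The lower bound allows matches across cohorts. Hence using well-known veterans to test newcomers brings no leading-order gain.

**Proposition 1.** The constants satisfy
$$\frac{\sqrt2\,\sigma(d-1)}{\kappa}\le C\le\sigma\sqrt{2d(d-1)},\qquad \sqrt{C_W^2+C_J^2}\le C\le C_W+C_J .$$
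If $T$ is linear, then
$$C=\sqrt2\,\sigma(d-1),\qquad C_W=C_J=\sigma(d-1).$$
This includes every market with $\rho=\mu$ and every pair of centered Gaussians.

**Theorem 2.** Without a cap, every sequence of policies satisfies
$$\liminf R/\sqrt N\ge\max(C_W,C_J)\ge C/2.$$
If $\rho=\mu$, there are uncapped policies with $\limsup R/\sqrt N<C$ in sufficiently large markets.

### 5.1. Proof sketch

**Lower bound on regret.** Duality expresses $C$ through prices for information. The value of what a match teaches its two participants may not exceed its loss $\Delta$.

We evaluate every match in hindsight, using the final posterior. After a vanishing fraction of types is revealed, regret splits into the mismatch of posterior means and the remaining posterior variances.

The usual next step would bound one agent's variance after revealing everyone else. That loses a constant factor, because it turns the partners' unknown errors into free experiments. We instead apply one Cramér–Rao inequality to the whole market. The posterior Hessian contains the matrix of payoff noises, which obeys a semicircle law under every capped policy. A test matrix built from polynomials of the noise matrix recovers the missing factor exactly.

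**Upper bound on regret.** Guessing recovers types roughly, up to a symmetry that preserves payoffs. Calibration then makes the exploration estimates unbiased in a common coordinate system. Their errors have size $N^{-1/4}$, but they move the population distributions by only $o(N^{-1/4})$. Capacity constraints therefore add nothing to leading order.

## 6. Conclusion

The cost of learning both sides of a spot market is the value of a static problem combining optimal transport with experimental design. Several questions remain. Without a cap, we determine the constant only within a factor of two, or $\sqrt2$ in symmetric markets. We do not quantify $M_0(N)$, and we do not claim that the posterior sample in the Guess step can be computed efficiently. Non-Gaussian outcomes and strategic participants are outside our model.

## Appendix A. Duality and proof of Proposition 1

Dividing all types by $\sqrt\sigma$ lets us assume $\sigma=1$. Then
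$$C=\inf_{\gamma,\ \tau>0}\ \big[\tau D(\gamma)+\Phi(\gamma)/(2\tau)\big].$$
The *location* of an agent is $z=x$ for a worker and $z=T^{-1}y$ for a job. It has law $\rho$ on both sides, and we regard all matrix fields as functions of location. For a side $s\in\{W,J\}$, write $s'$ for the other side. Put $H_W=\nabla^2u(z)$ and $H_J=\nabla^2v(Tz)=H_W^{-1}$.

For the quadratic Wasserstein distance, Peyre (2018) proves
$$W_2(\rho,\rho')\le2\sup\Big\{\int f\,d(\rho'-\rho):\int|\nabla f|^2d\rho\le1\Big\}.$$
With the Poincaré inequality on a ball, this gives the following fact, which holds equally for $\mu$.

**Fact A.1.** If a probability density $\rho'$ equals $\rho$ outside a fixed ball and differs from it by $O(t)$ uniformly inside, then $W_2(\rho,\rho')=O(t)$.

Consider pairs $c=(c_W,c_J)$ of bounded measurable positive semidefinite matrix fields with
$$c_W(z)\,Tz=0,\qquad c_J(z)\,z=0. \tag{4}$$
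The *information prices* are $\Lambda_s=\frac12c_sH_sc_s$. Call $c$ *feasible* if, for almost all $z,z'$,
$$(Tz')^\top\Lambda_W(z)\,Tz'+z^\top\Lambda_J(z')\,z\le\Delta(z,Tz'). \tag{5}$$
Its value is $\operatorname{val}(c)=\sum_s\mathbb E_\rho\operatorname{tr}(H_sc_s)$.

**Lemma A.2.** $C$ is the supremum of $\operatorname{val}(c)$ over feasible $c$, and continuous compactly supported fields suffice. The same holds for $C_W$ with $c_J=0$.

*Proof.* **Weak duality.** Integrating (5) against $\tau\gamma$ and completing the square gives
$$\tau D+\frac{\Phi}{2\tau}-\operatorname{val}(c)\ge\frac12\sum_s\mathbb E\big\|H_s^{1/2}\big(c_s(\tau S_s)^{1/2}-(\tau S_s)^{-1/2}\big)\big\|_F^2. \tag{6}$$
So the supremum $C^\#$ is at most $C$.

**Strong duality.** Fix $\eta>0$. Let $\nu=\eta\,\rho\otimes\mu+\nu_1$, where $\nu_1$ ranges over nonnegative measures with bounded, compactly supported densities. Define $\mathcal M_W$ by $\mathcal M_W(x)\rho(dx)=\int_y yy^\top\nu(dx,dy)$, and define $\mathcal M_J$ symmetrically. The inverses of these matrices are bounded by some $K_\eta$.

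The fields satisfying (4) and $0\preceq c_s\preceq K_\eta I$ form a weakly compact convex subset of $L^2$. The function
$$\mathcal L(\nu,c)=\int\Delta\,d\nu+\sum_s\mathbb E\operatorname{tr}(H_sc_s-\Lambda_s\mathcal M_s)$$
is affine in $\nu$, and concave and weakly upper semicontinuous in $c$. Hence $\inf_\nu\max_c\mathcal L=\max_c\inf_\nu\mathcal L$ by the minimax theorem (Fan 1953).

If $c$ is infeasible, then $\inf_\nu\mathcal L=-\infty$. Otherwise $\inf_\nu\mathcal L\le C^\#+O(\eta)$, by taking $\nu_1=0$. So some $\nu$ has $\max_c\mathcal L\le C^\#+O(\eta)$.

Let $P_W,P_J$ be the projections onto $(Tz)^\perp$ and $z^\perp$. Insert the pseudoinverses $c_s=\mathcal M_s^-:=(P_s\mathcal M_sP_s)^+$ to get
$$\int\Delta\,d\nu+\tfrac12\sum_s\mathbb E\operatorname{tr}(H_s\mathcal M_s^-)\le C^\#+O(\eta). \tag{7}$$

We now complete $\nu$ to a multiple of a coupling. For large $\tau$, subtract its marginals from $\tau\rho$ and $\tau\mu$. The first remainder, normalized, is $\rho+t(\rho-\lambda)$, where $t=O(1/\tau)$ and $\lambda$ is a fixed bounded, compactly supported probability density.

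Its squared $W_2$ distance from $\rho$ is $o(t)$. To see this, let $\rho_B$ be $\rho$ conditioned on a large ball. Moving to $\rho+t(\rho_B-\lambda)$ costs at most $tW_2^2(\rho,\rho_B)$, and Fact A.1 handles the rest. The same holds for the second remainder.

The two remainders can thus be coupled with mean $|y-Tx|^2=o(1/\tau)$. Adding this plan to $\nu$ gives $\tau\gamma_\tau$ for a coupling $\gamma_\tau$ with
$$\tau D(\gamma_\tau)=\int\Delta\,d\nu+o(1),\qquad \tau S_W\succeq\mathcal M_W+\tfrac\tau2m_\tau m_\tau^\top .$$
Here $m_\tau(x)$ is the conditional mean of $y$ in the added plan, and $m_\tau\to T$ in probability. By the Sherman–Morrison formula, the inverse of the last matrix tends boundedly in probability to $\mathcal M_W^-$. The job side is identical. So (7) yields $C\le C^\#+O(\eta)$, and we let $\eta\to0$.

**Smoothing.** Cut off a feasible $c$ to a compact set avoiding $0$ and $T^{-1}0$. This preserves feasibility and loses arbitrarily little value. By (4), inequality (5) reads
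$$|H_W^{1/2}c_W(z)(Tz'-Tz)|^2+|H_J^{1/2}c_J(z')(z-z')|^2\le2\Delta(z,Tz').$$

Shift both $z$ and $z'$ by $h\to0$. If one of them lies in a fixed compact set, then $Tz'-Tz$ changes by $o(1)|z-z'|$ and $\Delta$ changes by $o(1)|z-z'|^2$, uniformly. This follows from local uniform continuity of $\nabla^2u$ when $|z-z'|\le1$, and from its boundedness otherwise.

By (1), the shifted fields therefore satisfy the inequality up to a factor $1+o(1)$. By convexity, so do the mollified fields. Replacing a mollified $c_s$ by $P_sc_sP_s$ restores (4) and changes it uniformly by $o(1)$. Scaling down slightly restores feasibility, and the values converge.

For $C_W$, omit the job terms throughout. ∎

For continuous feasible $c$, (5) holds everywhere. Letting $z'\to z$ gives
$$\tilde c_W^{\,2}+\tilde c_J^{\,2}\preceq I,\qquad\text{where }\tilde c_s=H_s^{1/2}c_sH_s^{1/2}. \tag{8}$$

*Proof of Proposition 1.* Each $\tilde c_s$ has rank at most $d-1$ almost everywhere. By (8) and Cauchy–Schwarz, $C\le\sqrt{2d(d-1)}$ and $C_W\le d-1$.

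For lower bounds, take each $\tilde c_s$ to be $(\sqrt2\kappa)^{-1}$ times the rank-$(d-1)$ orthogonal projection compatible with (4). Then $\Lambda_s\preceq I/(4\kappa)$, so (1) gives feasibility and $C\ge\sqrt2(d-1)/\kappa$. Using one field, with factor $\kappa^{-1}$, gives $C_W\ge(d-1)/\kappa$.

Formula (3) gives $C^2\ge C_W^2+C_J^2$. Lemma A.2 gives $C\le C_W+C_J$, since either field can be dropped from a feasible pair.

If $Tx=Hx$, the substitution $(x,y)\mapsto(H^{1/2}x,H^{-1/2}y)$ preserves $D,\Phi_W,\Phi_J$ and makes $T$ the identity. Then $\kappa=1$, and both fields vanish on $z$. So (8) improves the upper bound to $C\le\sqrt2(d-1)$. ∎

## Appendix B. Proof of Theorem 1: Lower bound

Put $\chi=r_N/N$, so that $\chi\log N\to0$. Let $n_{wj}$ count the matches of $w$ with $j$. Write $\theta_a$ for the type of agent $a$, and $\mathcal F$ for all data observed by the end, including the policy's randomness.

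### B.1. Two lemmas

The *noise matrix* $X$ is the symmetric matrix indexed by agents with
$$X(w,j)=N^{-1/2}\sum_{e=(w,j)}Z_e,$$
and with zeros between agents on the same side.

For a random $m\times m$ matrix, define
$$\|A\|_p=\big(m^{-1}\mathbb E\operatorname{tr}|A|^p\big)^{1/p},\qquad [A]=\Big(m^{-1}\mathbb E\sum_{a,b}A(a,b)^4\Big)^{1/4}\le\|A\|_4 .$$
Hölder's inequality holds for these Schatten norms. For the entrywise product, $\|A\circ B\|_p\le\|A\|_{2p}\|B\|_{2p}$ (Horn and Johnson 1991, Theorem 5.5.4). By interpolation, a sequence that is bounded in every $\|\cdot\|_p$ and vanishes in one of them vanishes in all.

Let $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. These polynomials are orthonormal for the semicircle law $\mathrm{sc}$ on $[-2,2]$.

**Lemma B.1.** We have $\|X\|_p=O(1)$ for every $p$. For every polynomial $f$,
$$\Big[f(X)-\Big(\int f\,d\,\mathrm{sc}\Big)I\Big]\to0 .$$

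*Proof.* First consider only the matches and agents in a stretch of $O(N)$ periods. We use the filtration that contains all types from the start.

In period $t$, let $A_t$ be the adjacency matrix of the matching. Let $\Xi_t=\sum_eZ_eE_e$, where $E_e$ is the adjacency matrix of the single edge $e$. Put
$$X_t=N^{-1/2}\sum_{t'<t}\Xi_{t'},\qquad Q_t=N^{-1}\sum_{t'<t}A_{t'}^2 .$$
Thus $Q_t$ is diagonal and records the number of matches divided by $N$.

Conditionally on the past, $\mathbb Ee^{\lambda\Xi_t}\preceq e^{\lambda^2/2}I$. Iterating the Golden–Thompson inequality gives
$$\|X_t-X_{t'}\|_p=O\big(\sqrt{|t-t'|/N}\big). \tag{9}$$

Define symmetric matrices $G_k(t)$ by the formal series
$$(I-\zeta X_t+\zeta^2Q_t)^{-1}=\sum_k\zeta^kG_k(t).$$
They are bounded in every $\|\cdot\|_p$. We show by induction that $\sup_t[G_k(t)]\to0$ for $k\ge1$. The resolvent expansion gives
$$
\begin{aligned}
G_k(t+1)-G_k(t)={}&N^{-1/2}\sum_{i+l=k-1}G_i\Xi_tG_l\\
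&+N^{-1}\Big(\sum_{i+m+l=k-2}G_i\Xi_tG_m\Xi_tG_l-\sum_{i+l=k-2}G_iA_t^2G_l\Big)+O(N^{-3/2}),
\end{aligned}
$$
with the remainder measured in $\|\cdot\|_4$. The remainders sum to $o(1)$.

*The second-order term.* After centering, its sum over $t$ has $[\cdot]$ norm $O(N^{-1/2})$, by Burkholder's inequality applied entrywise. In its conditional mean, $\Xi_tG_m\Xi_t$ becomes $\sum_eE_eG_mE_e$.

For $m=0$ this equals $A_t^2$ and cancels the last sum. For $m\ge1$ it consists of disjoint $2\times2$ principal blocks of $G_m$, with indices swapped. It is therefore bounded in every $\|\cdot\|_p$, and its $\|\cdot\|_4$ norm is $O([G_m])=o(1)$ by induction. By Hölder's inequality, the total drift is $o(1)$.

*The first-order term.* Fix $i,l$. The entries of the sum over $t$ are martingales with conditionally Gaussian increments. Their predictable variations are at most twice the entries of
$$\mathcal V=N^{-1}\sum_t(G_i\circ G_i)A_t(G_l\circ G_l).$$
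By the Burkholder–Rosenthal inequality, it suffices to show $\|\mathcal V\|_2\to0$.

Split time into $O(1/\eta)$ windows of length at most $\eta N$, and freeze $G_i,G_l$ at the start of each window. By (9), this changes $\mathcal V$ by $O(\sqrt\eta)$. Within a window, $N^{-1}\sum_tA_t$ has row sums at most $1$ and entries at most $\chi$. Its $\|\cdot\|_6$ norm is thus at most $\chi^{1/6}$. Hence
$$\|\mathcal V\|_2=O(\sqrt\eta+\chi^{1/6}/\eta).$$
Letting $N\to\infty$ and then $\eta\to0$ completes the induction.

*Arbitrary horizons.* Row $a$ of $U_k(X)$ involves only agents within $k$ matches of $a$. Group agents by arrival into intervals of length $N$. For each group, take a stretch of $O(kN)$ periods containing the full lifetimes of all agents within $k$ matches of the group.

At the end of this stretch $Q$ equals $1$ on those agents, so the group's rows of $G_k$ and $U_k(X)$ agree. Each agent occurs in $O(k)$ stretches, and our bounds are uniform. Summing gives $[U_k(X)]\to0$ for $k\ge1$. The same localization of the diagonal of $X^{2p}$ extends the moment bound. Finally, expand $f$ in the $U_k$. ∎

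**Lemma B.2.** $\mathbb E\sum_{e=(w,j)}\operatorname{Var}(x_w\cdot y_j\mid\mathcal F)=O(n\log N)$.

*Proof.* Let $\theta'$ be a posterior sample, conditionally independent of $\theta$. Put $d_e=x'_w\cdot y'_j-x_w\cdot y_j$. The quantity to be bounded is $\frac12\mathbb E\sum d_e^2$.

The pairs $(\theta',\mathcal F)$ and $(\theta,\mathcal F)$ have the same law. So $\mathbb E\sum(Z_e-d_e)^2=\mathbb E\sum Z_e^2$, that is, $\mathbb E\sum Z_ed_e=\frac12\mathbb E\sum d_e^2$.

If $\theta'$ were independent of everything else, $\exp\sum(Z_ed_e/2-d_e^2/8)$ would have mean one. The variational formula for relative entropy therefore bounds $\frac18\mathbb E\sum d_e^2$ by the mutual information $I(\theta';\theta,\mathcal F)=I(\theta;\mathcal F)$.

Round all types to a grid of side $1/N$. The rounded types have entropy $O(n\log N)$. The expected relative entropy between the laws of the data under true and rounded types is $O(n/N)$. The sum of these two quantities bounds $I(\theta;\mathcal F)$. ∎

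### B.2. Proof of the lower bound

Passing to a subsequence, assume $R=O(\sqrt N)$. Fix a continuous, compactly supported feasible $c$, scaled slightly so that $\sup_{s,z}\|\tilde c_s(z)\|<1$. By Lemma A.2, it suffices to prove $\liminf R/\sqrt N\ge\operatorname{val}(c)$.

**Step 1: Regret in hindsight.** We enlarge $\mathcal F$ to a $\sigma$-field $\mathcal G$, for the analysis only.

- Reveal $\theta_a+\delta\omega_a$ for every agent. Here $\delta=N^{-1/8}$, and the $\omega_a$ are independent with density proportional to $(1-|\omega|^2)_+^4$.
- Reveal each $\theta_a$ exactly, independently with a probability $p$ chosen below.

Let $\hat\theta_a=\mathbb E[\theta_a\mid\mathcal G]$, and let $\hat z_a$ be its location. The error $\varepsilon_a=\theta_a-\hat\theta_a$ satisfies $|\varepsilon_a|\le2\delta$. Let $\Sigma_a$ be its conditional covariance, $V_a=\operatorname{tr}\Sigma_a$, and $F(p)=\mathbb E\sum_aV_a$.

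Put $g_w=\mathbb E[u(\theta_w)\mid\mathcal G]-u(\hat\theta_w)$, and define $g_j$ likewise using $v$. Then $g_a\ge V_a/(2\kappa)$. With $\hat\Delta_e=\Delta(\hat\theta_w,\hat\theta_j)$, equation (2) becomes
$$nR=\mathbb E\sum_e\hat\Delta_e+N\,\mathbb E\sum_ag_a-\mathbb E\sum_e\operatorname{tr}\operatorname{Cov}(\theta_w,\theta_j\mid\mathcal G). \tag{10}$$

To control the last term, let
$$\iota_{ab}=\mathbb E\big[\,|\mathbb E[\theta_a\mid\mathcal G,\theta_b]-\hat\theta_a|^2\mid\mathcal G\big].$$
This is the expected drop in $V_a$ from revealing $b$. Differentiating in each agent's revelation probability gives $-F'(p)\ge\mathbb E\sum_{a,b}\iota_{ab}$.

Also $|\operatorname{tr}\operatorname{Cov}(\theta_w,\theta_j\mid\mathcal G)|\le\sqrt{\iota_{wj}V_j}$ and $\sum_wn_{wj}^2\le\chi N^2$. By Cauchy–Schwarz, the last term of (10) has absolute value at most $N\sqrt{\chi|F'|F}$.

On $[0,p_0]$ with $p_0=\sqrt{\chi\log N}$, the function $\log(F+n/N)$ decreases by $O(\log N)$. So we can choose $p\le p_0$ with $|F'|=O(p_0^{-1}\log N)(F+n/N)$. The last term of (10) is then $o(NF+n)$. Consequently,
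$$\mathbb E\sum_e\hat\Delta_e+NF=O(n\sqrt N), \tag{11}$$
and that term is $o(n\sqrt N)$.

**Step 2: Charging for information.** Define
$$\mathcal I=\sum_{e=(w,j)}\big(y_j^\top\Lambda_W(\hat z_w)y_j+x_w^\top\Lambda_J(\hat z_j)x_w\big).$$
Conditioning on $\mathcal G$ and using (5),
$$\mathbb E\mathcal I\le\mathbb E\sum_e\big(\hat\Delta_e+\operatorname{tr}(\Lambda_W(\hat z_w)\Sigma_j)+\operatorname{tr}(\Lambda_J(\hat z_j)\Sigma_w)\big)=O(n\sqrt N).$$
For every $\eta>0$, uniform continuity and (1) give $\|\Lambda_s(\hat z_w)-\Lambda_s(\hat z_j)\|\le\eta+O_\eta(\hat\Delta_e)$. Since $V_a\le4\delta^2$, (11) lets us swap $\hat z_w$ and $\hat z_j$ in the traces at a cost of $o(n\sqrt N)$.

Let $\mathcal K$ be a compact set containing the supports of $c_W$ and $c_J$. Put
$$\alpha_s=\mathbf 1_{\mathcal K}\,(H_s/2-\Lambda_{s'})^{1/2},$$
which is well defined by (8). For agent $a$ on side $s(a)$, write $\alpha_a=\alpha_{s(a)}(\hat z_a)$.

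If $\hat z_a\in\mathcal K$, Taylor's theorem gives $g_a\ge\frac12\operatorname{tr}(H_{s(a)}(\hat z_a)\Sigma_a)-o(1)V_a$, uniformly. Otherwise we use $g_a\ge0$. So (10) yields
$$nR\ge\mathbb E\mathcal I+N\,\mathbb E\sum_a|\alpha_a\varepsilon_a|^2-o(n\sqrt N). \tag{12}$$

**Step 3: A test matrix.** Define continuous, compactly supported matrix fields by
$$b_0^s=c_s\alpha_s,\qquad b_{k+1}^s=c_sb_k^{s'},\qquad\Lambda_s^{(k)}=\sum_{i\le k}b_i^s(b_i^s)^\top .$$
With $\Lambda_s^{(-1)}=0$, we have
$$\Lambda_s^{(k)}=c_s\big(\alpha_s^2+\Lambda_{s'}^{(k-1)}\big)c_s,\qquad\Lambda_s=c_s\big(\alpha_s^2+\Lambda_{s'}\big)c_s.$$
Hence $\Lambda_s^{(k)}\preceq\Lambda_s$ by induction. Conjugating the difference by $H_s^{1/2}$ and using $\|\tilde c_s\|<1$ shows that $\Lambda_s^{(k)}\to\Lambda_s$ uniformly.

Let $\hat X=\mathbb E[X\mid\mathcal G]$. It is bounded in every $\|\cdot\|_p$ by Jensen's inequality. The $(w,j)$ entry of $X-\hat X$ has conditional variance $n_{wj}^2N^{-1}\operatorname{Var}(x_w\cdot y_j\mid\mathcal G)$. So Lemma B.2 gives
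$$\|X-\hat X\|_2^2=O(\chi\log N)\to0,$$
and Lemma B.1 also holds for $\hat X$.

Fix $k_0$. Call $a$ *good* if its type was not revealed exactly and
$$\big|(U_kU_l)(\hat X)(a,b)-\mathbf 1\{k=l,\ a=b\}\big|\le\eta_N\quad\text{for all }b\text{ and all }k,l\le k_0 .$$
If $\eta_N\to0$ slowly enough, the expected number of agents that are not good is $o(n)$.

Let $\mathsf D_k$ be block diagonal with $d\times d$ blocks $\mathbf 1\{a\text{ good}\}\,b_k^{s(a)}(\hat z_a)$. Identify each matrix indexed by agents with its tensor product with $I_d$. Define the $\mathcal G$-measurable matrix
$$B=\sum_{k\le k_0}\mathsf D_k\,U_k(\hat X),$$
with block rows $B_a$. Expanding the squares and using the definition of goodness gives $B_aB_a^\top\preceq(1+o(1))\Lambda_{s(a)}(\hat z_a)$ and
$$\sum_{e=(w,j)}|y_j^\top B_w+x_w^\top B_j|^2\le\big(1+2(k_0+1)\eta_N\big)\,\mathcal I. \tag{13}$$

**Step 4: A Cramér–Rao inequality for the whole market.** Given $\mathcal G$, the unrevealed types have density proportional to $e^{-\Psi}$, where
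$$\Psi=\sum_a\psi_a(\theta_a)+\tfrac12\sum_e(Y_e-x_w\cdot y_j)^2 .$$
Here $\psi_a$ comes from the prior and the noisy signal. The policy's choice probabilities cancel, because they depend only on observed data.

This density is $C^2$ and compactly supported. Integration by parts on the unrevealed coordinates gives
$$\mathbb E[\varepsilon\nabla\Psi^\top\mid\mathcal G]=I,\qquad\mathbb E[\nabla\Psi\nabla\Psi^\top\mid\mathcal G]=\mathbb E[\nabla^2\Psi\mid\mathcal G].$$
The rows of $B$ at revealed agents vanish. Expanding $\mathbb E|\sqrt N(\alpha_a\varepsilon_a)_a-B^\top\nabla\Psi|^2\ge0$ therefore gives
$$N\,\mathbb E\sum_a|\alpha_a\varepsilon_a|^2\ge2\sqrt N\,\mathbb E\sum_a\operatorname{tr}(B_{aa}\alpha_a)-\mathbb E\operatorname{tr}(B^\top\nabla^2\Psi\,B).$$
Direct differentiation shows that
$$\operatorname{tr}(B^\top\nabla^2\Psi\,B)=\sum_a\operatorname{tr}(\nabla^2\psi_a\,B_aB_a^\top)+\sum_e|y_j^\top B_w+x_w^\top B_j|^2-\sqrt N\operatorname{tr}(XBB^\top).$$

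The first sum has expectation $O(n\delta^{-2})=o(n\sqrt N)$. Indeed, $B_aB_a^\top$ is bounded and vanishes unless $\theta_a$ lies in a fixed compact set. Also, the Hessian of the log-density of $\omega_a$ has finite mean norm. Combining this with (12) and (13),
$$\frac R{\sqrt N}\ge\frac2n\mathbb E\sum_a\operatorname{tr}(B_{aa}\alpha_a)+\frac1n\mathbb E\operatorname{tr}(XBB^\top)-o(1). \tag{14}$$

**Step 5: Evaluation.** For good agents, $B_{aa}=b_0^{s(a)}(\hat z_a)+o(1)$. Also $|\hat z_a-z_a|=O(\delta)$, where $z_a\sim\rho$ is the true location. So the first term of (14) tends to $2\sum_s\mathbb E_\rho\operatorname{tr}(c_s\alpha_s^2)$.

For the second term, let $\mathsf D_k^\circ$ and $\mathsf D_k^\dagger$ be block diagonal, with blocks $b_k^{s(a)}(z_a)$ and $b_k^{s(a)'}(z_a)$ respectively. Then $\|\mathsf D_k-\mathsf D_k^\circ\|_p\to0$. We also claim that
$$\|(\mathsf D_l^\circ)^\top X-X(\mathsf D_l^\dagger)^\top\|_2\to0 .$$
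The $(a,b)$ block of this difference is $X(a,b)\big(b_l^{s(a)}(z_a)-b_l^{s(a)}(z_b)\big)^\top$. By the martingale isometry, $\mathbb E[X(w,j)^2\mid\theta]=\mathbb E[n_{wj}\mid\theta]/N$. Moreover, $\|b_l^s(z_w)-b_l^s(z_j)\|_F^2\le\eta+O_\eta(\Delta(x_w,y_j))$. The squared norm is thus $O(\eta)+O_\eta(R/N)$, which proves the claim.

By Hölder's inequality and cyclicity of the trace,
$$\mathbb E\operatorname{tr}(XBB^\top)=\sum_{k,l\le k_0}\mathbb E\operatorname{tr}\big((\mathsf D_l^\dagger)^\top\mathsf D_k^\circ\,U_k(X)U_l(X)X\big)+o(n).$$
Since $\int xU_kU_l\,d\,\mathrm{sc}=\mathbf 1\{|k-l|=1\}$, Lemma B.1 shows that the second term of (14) tends to
$$\sum_s\sum_{\substack{k,l\le k_0\\|k-l|=1}}\mathbb E_\rho\operatorname{tr}\big((b_l^{s'})^\top b_k^s\big)=2\sum_s\mathbb E_\rho\operatorname{tr}\big(c_s\Lambda_{s'}^{(k_0-1)}\big).$$
Letting $k_0\to\infty$, we conclude that
$$\liminf\frac R{\sqrt N}\ge2\sum_s\mathbb E_\rho\operatorname{tr}\big(c_s(\alpha_s^2+\Lambda_{s'})\big)=\operatorname{val}(c).$$

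**Known job types.** Take $c_J=0$. In Step 1, reveal all jobs exactly and no workers exactly. The covariance term of (10) is then zero. Take $B$ block diagonal, with $B_{ww}=b_0^W(\hat z_w)$ and $B_{jj}=0$.

Now (13) holds with factor one, and $\operatorname{tr}(XBB^\top)=0$. Steps 2 and 4 give the limit $2\mathbb E\operatorname{tr}(c_W\alpha_W^2)=\operatorname{val}(c)$. This uses neither the cap nor Lemmas B.1 and B.2. ∎

## Appendix C. Proof of Theorem 1: Upper bound

**Lemma C.1.** Let $x\sim\rho$ and $\xi\sim\mathcal N(0,I)$ be independent. Let $\beta$ be a smooth, compactly supported matrix field, and put $x^\circ=x+t\beta(x)\xi$. As $t\to0$, we have $W_2(\operatorname{law}x^\circ,\rho)=o(t)$, and the law of $(x^\circ,\xi)$ tends to $\rho\otimes\mathcal N(0,I)$ in total variation. The same holds for $\mu$.

*Proof.* For bounded $\xi$ and small $t$, the map $x\mapsto x^\circ$ is a diffeomorphism equal to the identity outside a fixed ball. The image density is $\rho-t\operatorname{div}(\rho\beta\xi)+O(t^2)$, uniformly. This gives the second claim.

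For the first claim, replace $\xi$ by $\xi\mathbf 1\{|\xi|\le K\}$. The linear term averages to zero, so Fact A.1 bounds the distance by $O_K(t^2)$. The truncation changes the distance by at most $t$ times a quantity that vanishes as $K\to\infty$. ∎

**Choice of inputs.** Take $(\gamma,\tau)$ nearly optimal. We may assume $\gamma\ge\eta\,\rho\otimes\mu$ for a small $\eta>0$. Mixing in this product measure changes $D$ by $O(\eta)$ and multiplies $\Phi$ by at most $1/(1-\eta)$. Now $S_W^{-1}$ and $S_J^{-1}$ are bounded. Below, constants in $O(\cdot)$ may depend on $\gamma,\tau$, but not on $\epsilon$ or the partitions.

Choose smooth, compactly supported fields $\beta_s=O(1)$ within $\epsilon$ of $S_s^{-1/2}$ in $L^2$. Partition each type space into dyadic cubes in a large box, together with the complement of the box. Put $S_k=\sum_l\gamma_{kl}y^l(y^l)^\top/\sum_l\gamma_{kl}$.

By martingale convergence, cell means converge to the types in $L^6$ as the partitions are refined. So we can ensure the following, along with the analogue of (b) for jobs:

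- **(a)** The cell means on each side span $\mathbb R^d$, and $V^*-\sum\gamma_{kl}x^k\cdot y^l\le D+\epsilon$.
- **(b)** $S_k^{-1}=O(1)$, and $S_{k(x)}^{-1/2}$ is within $2\epsilon$ of $\beta_W(x)$ in $L^2(\rho)$, where $k(x)$ is the cell of $x$.
- **(c)** $\sum\gamma_{kl}(|x^k|^2+|y^l|^2)\,\mathbb E_{\rho\otimes\mu}[(x\cdot y-x^k\cdot y^l)^2\mid\text{cells }k,l]\le\epsilon^2$.

We let $M\to\infty$ and then $N\to\infty$. Write $o_M(1)$ for terms vanishing in the first limit, and $o(1)$ for terms vanishing in the iterated limit. For fixed $N$, the loss per worker is uniformly integrable. We may therefore discard events of probability $o_M(1)$.

**Step 1: Guessing.** Let $\mathfrak G$ be the group of invertible matrices $g$ such that $g$ preserves $\rho$ and $g^{-\top}$ preserves $\mu$. It is compact, since its elements preserve a nondegenerate second moment. We claim that, with probability $1-o_M(1)$, some $g\in\mathfrak G$ satisfies
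$$\frac1M\sum_w|\bar x_w-gx_w|^2+\frac1M\sum_j|\bar y_j-g^{-\top}y_j|^2=o(1). \tag{15}$$

Let $m=\lceil N^{1/4}\rceil$. Let $\hat Y(w,j)$ be $M/m$ times the total payoff of $(w,j)$ in this step. Measure matrices in the cut norm
$$\|A\|_\square=M^{-2}\max_{f,f'\in\{\pm1\}^M}|f^\top Af'|.$$

First set the mean payoffs to zero for types of norm above $K=m^{1/8}$. For fixed $f,f'$, expose the matchings one partner at a time. The martingale increments of the signed sum of payoffs are sub-Gaussian with scale $O(K^2)$. Azuma's inequality and a union bound over $4^M$ sign choices give a cut-norm error $O(K^2/\sqrt m)$, with probability $1-o_M(1)$. By Cauchy–Schwarz, the truncated types contribute $o(1)$ in every perfect matching.

Hence $\|\hat Y-(x_w\cdot y_j)\|_\square=o(1)$. The posterior sample has the same joint law with the data as the true types. It therefore satisfies the same bound, and its empirical laws also converge in $W_2$ to $\rho,\mu$.

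Suppose (15) failed along a sequence of arrays with these properties. Pass to limits of the empirical laws of $(x_w,\bar x_w)$ and of $(y_j,\bar y_j)$. Testing against bounded continuous functions gives $x\cdot y=\bar x\cdot\bar y$ almost surely under the product of the two limits.

Multiplying by $\bar y$ and integrating over $(y,\bar y)$ gives $\bar x=gx$ for a constant matrix $g$. Likewise $\bar y=g'y$, and necessarily $g'=g^{-\top}$. So $g\in\mathfrak G$, and uniform integrability gives (15), a contradiction.

Rename the true types $gx_w$ and $g^{-\top}y_j$. Payoffs are unchanged, and the empirical laws still converge in $W_2$ to $\rho,\mu$. By (15), only an $o(1)$ fraction of agents is in the wrong class. Each class thus has the first two moments of its cell, up to $o(1)$. Also $n_{kl}/M\to\gamma_{kl}$.

**Step 2: Calibration and exploration.** Let $p_k=x^k+o(1)$ and $q_l=y^l+o(1)$ be the true class means. Chebyshev's inequality gives $\bar Y_{kl}=p_k\cdot q_l+o_M(1)$, with probability $1-o_M(1)$. Define the matrix $h=I+o(1)$ by $h^\top y^{l_i}=q_{l_i}$. Then
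$$\hat p_k=hp_k+o_M(1),\qquad\hat q_l=h^{-\top}q_l+o_M(1).$$

In each period of steps 1–3 of CEEM, a given pair has conditional probability at most a constant times $1/M$. Hence some pair is used three times with probability only $o_M(1)$, and we may ignore the safeguard. By (a), these periods cost $L(D+\epsilon)+o(\sqrt N)$ per worker at most.

Now condition on the types and on everything up to the end of calibration. Write $\|\cdot\|$ for the root mean square over agents and over the remaining randomness. Put $x'=h^{-1}\tilde x$ and $y'=h^\top\tilde y$, so that $x'\cdot y'=\tilde x\cdot\tilde y$.

Each worker's exploration partners are i.i.d. across periods. Substituting into the estimator gives $\mathbb E\tilde x_w=(h+o_M(1))x_w$. Its fluctuation has two parts.

The part due to the choice of partners has norm at most $(O(\epsilon)+o(1))L^{-1/2}$, by (b) and (c). Given the matchings, the part due to payoff noise is Gaussian and independent across workers. For $w\in I_k$, its covariance is $L^{-1}(S_k^{-1}+o(1))$ in mean.

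Hence there are i.i.d. standard Gaussian vectors $\xi_w$ with
$$\|x'-x^\circ\|\le(O(\epsilon)+o(1))L^{-1/2},\qquad x_w^\circ=x_w+L^{-1/2}\beta_W(x_w)\xi_w . \tag{16}$$
The same holds for jobs. We do not need independence between the two sides.

**Step 3: The blocks.** By (16), the law of large numbers and Lemma C.1, the empirical laws of $x'$ and $y'$ are within $(O(\epsilon)+o(1))L^{-1/2}$ of $\rho$ and $\mu$, in root mean square $W_2$ distance. The assignment $\pi$ minimizes $\sum_w\Delta(x'_w,y'_{\pi(w)})$. So (1) gives
$$\|y'_{\pi(w)}-Tx'_w\|\le(O(\epsilon)+o(1))L^{-1/2}. \tag{17}$$
By tightness, small blocks hold an $o_M(1)$ fraction of the pairs. Merging them has a negligible effect.

We next show that an agent's block says little about its error. For every Lipschitz function $f$, and with $a$ ranging over either side,
$$\frac1M\mathbb E\sum_{\text{blocks }\mathcal B}\Big|\sum_{a\in\mathcal B}\big(f(\xi_a)-\mathbb Ef(\xi)\big)\Big|\le O_f(\epsilon^{1/4})+o(1). \tag{18}$$

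To prove this, sort workers by the cube containing $hx_w^\circ$, and jobs by the cube containing $hT^{-1}y_j^\circ$. By (16), (17) and the random shift, this changes the block of an expected fraction $O(\sqrt\epsilon)+o(1)$ of agents. By Cauchy–Schwarz, these agents contribute $O_f(\epsilon^{1/4})+o(1)$.

For the new sorting, the law of large numbers bounds the limit in $M$ by $\mathbb E\big|\mathbb E[f(\xi)-\mathbb Ef(\xi)\mid x^\circ]\big|$, or its analogue for jobs. This tends to zero by Lemma C.1, which proves (18).

**Step 4: Exploitation.** Consider a uniformly chosen match $(w,j)$ in an exploitation period. Given the block, $w$ and $j$ are independent and uniform within it. By (17) and the size of the cubes,
$$\|y'_j-Tx'_w\|\le(O(\sqrt\epsilon)+o(1))L^{-1/2}.$$
Put $\varepsilon_w=x_w-x'_w$ and $\varepsilon_j=y_j-y'_j$. Then
$$
\begin{aligned}
\Delta(x_w,y_j)={}&\Delta(x'_w,y'_j)+(Tx'_w-y'_j)\cdot\varepsilon_w+(T^{-1}y'_j-x'_w)\cdot\varepsilon_j-\varepsilon_w\cdot\varepsilon_j\\
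&+\big[u(x_w)-u(x'_w)-Tx'_w\cdot\varepsilon_w\big]+\big[v(y_j)-v(y'_j)-T^{-1}y'_j\cdot\varepsilon_j\big].
\end{aligned}
$$
The first three terms have mean at most $(O(\sqrt\epsilon)+o(1))/L$. By (16) and Taylor's theorem, the two brackets together have mean $(\Phi+O(\epsilon)+o(1))/(2L)$.

In the remaining term, we may replace $\varepsilon_w$ by its block average. The field $\beta_W(x_w)$ is constant on blocks up to $o(1)$ in mean square. By (18), the block average of $\xi_w$ has $L^1$ norm $O(\epsilon^{1/4})+o(1)$. Its $L^4$ norm is bounded, so its $L^2$ norm is $O(\epsilon^{1/12})+o(1)$. Therefore
$$|\mathbb E\,\varepsilon_w\cdot\varepsilon_j|\le(O(\epsilon^{1/12})+o(1))/L.$$

Adding up all periods,
$$\limsup_{N\to\infty}\limsup_{M\to\infty}\frac R{\sqrt N}\le\tau D+\frac\Phi{2\tau}+O(\epsilon^{1/12}).$$
Let $\epsilon\to0$ and let $(\gamma,\tau)$ approach the infimum. A diagonal choice of the inputs and of $M_0(N)$ proves the upper bound.

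**Known job types.** Condition the posterior on these types, so that $g=I$. Use $\hat q_l=q_l$ and $\tilde y_j=y_j$, so that $h=I$. The job errors vanish, and the same proof gives $\Phi_W$ in place of $\Phi$. ∎

## Appendix D. Proof of Theorem 2

Revealing either side can only help the platform. The lower bound therefore follows from the last sentence of Theorem 1, its mirror image, and Proposition 1.

Now let $\rho=\mu$. By the proof of Proposition 1, the fields $c_W=c_J=c:=P_z/\sqrt2$ are feasible with value $C$, where $P_z$ projects onto $z^\perp$.

Along a minimizing sequence $(\gamma,\tau)$, the right side of (6) vanishes, and $(\tau S_s)^{-1/2}$ stays bounded in $L^2$. Hence $(\tau S_s)^{-1}\to c$ in $L^1$, and so $(\tau S_s)^{-1/2}\to c^{1/2}$ in $L^2$.

Modify the Exploit step as follows. Split each block at random into groups of two workers and two jobs, keeping any leftover pair together. Each group tries both of its matchings for $\lfloor N/4\rfloor$ periods each. It then keeps the one with the higher total payoff.

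Using both matchings equally often would give the expected payoff of CEEM. Their mean payoffs per period differ by $G=(x_1-x_2)\cdot(y_1-y_2)$. Conditional on the types, selecting between them therefore gains $(1+o(1))\sqrt N\,\varphi(\sqrt NG)$, where
$$\varphi(t)=\tfrac14|t|\;\mathbb P\big(|Z|\le|t|/4\big)\ge0$$
and $Z$ is a standard Gaussian.

Take the limits in $M$, $N$, $\epsilon$ and $(\gamma,\tau)$, in that order. Within a block, differences of the estimates $x'$, and of the estimates $y'$, become negligible on the scale $N^{-1/4}$. By (18), the four vectors $\xi_a$ of a random group become independent standard Gaussians given the block. So (16) shows that $\sqrt NG$ converges in law to
$$G_\infty=(\xi_1-\xi_2)^\top c(z)(\xi_3-\xi_4).$$
This is nonzero almost surely, because $d\ge2$. Each group contains two workers. Fatou's lemma and a diagonal choice of inputs now give
$$\limsup\frac R{\sqrt N}\le C-\tfrac12\mathbb E\varphi(G_\infty)<C. \qquad ∎$$
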